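# A Corrective Frank-Wolfe Algorithm with a Data-Independent Linear Rate for Minimum Volume Enclosing Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized corrective Frank-Wolfe algorithm for the minimum-volume ellipsoid enclosing $m$ points in $\mathbb R^n$, and for D-optimal design, whose linear rate depends only on $n$. In the real-number model, with fast matrix multiplication, it reaches accuracy $\epsilon$ in $O(mn^{3/2+\delta}L\ln^5m+n^CL^6)$ expected operations. Here $L=\ln(2m/\epsilon)$, $\delta>0$ is any fixed number, and $C$ depends only on $\delta$. The exponent $C$ is large, so the gain is for problems with very many points.

**Keywords:** Linear convergence, Frank-Wolfe algorithm, minimum-volume ellipsoids, active sets, random sampling.

## 1 Introduction

Let the points $x_1,\dots,x_m$ span $\mathbb R^n$, where $n\ge2$, and collect them as the columns of $X$. The smallest ellipsoid of the form $\{x:x^THx\le n\}$ that contains them solves the minimum-volume enclosing ellipsoid (MVEE) problem

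$$(P)\qquad \min_{H\succ0}\ -\ln\det H,\qquad x_i^THx_i\le n,\quad i=1,\dots,m.$$

Its dual is the D-optimal design problem

$$(D)\qquad \max_u\ g(u):=\ln\det XUX^T,\qquad e^Tu=1,\quad u\ge0,$$

where $U=\mathrm{Diag}(u)$ and $e$ is the vector of ones. We write $g^*$ for the optimal value, and call a point $u$ of the simplex feasible if $XUX^T\succ0$. In that case we put $H(u):=(XUX^T)^{-1}$. The gradient of $g$ has components $w_i(u):=x_i^TH(u)x_i$, and $u^Tw(u)=n$.

Following Ahipaşaoğlu, Sun and Todd [2], a feasible $u$ is *$\epsilon$-primal feasible* if $w_i(u)\le(1+\epsilon)n$ for all $i$. It satisfies the *$\epsilon$-approximate optimality conditions* if also $w_i(u)\ge(1-\epsilon)n$ whenever $u_i>0$. The first property implies that $u$ and $H(u)/(1+\epsilon)$ are feasible and within $n\epsilon$ of optimal (Khachiyan [14]). Throughout, $0<\epsilon\le1$ and $L:=\ln(2m/\epsilon)$.

The Frank-Wolfe algorithm [10] with the away steps of Wolfe [25] and Atwood [3] is known in this setting as the WA-TY method. It meets these conditions in $O(n/\epsilon+n\ln n)$ iterations of $O(mn)$ operations each; see [14, 15, 23]. The main theorem of [2] is the bound $\bar Q+56M\ln(1/\epsilon)$ on its iterations, where $\bar Q$ and $M$ depend on $X$. Zhao [27] proved a global linear rate, and Li, Yu, Jiang, Gao and Han [17] added accelerated and Newton phases for nondegenerate instances. Their bounds also involve condition numbers. The algorithms of Cohen, Cousins, Lee and Yang [7] and of Woodruff and Yasuda [26] avoid such numbers, but their bounds are polynomial in $1/\epsilon$.

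Other methods are both data-independent and logarithmic in $1/\epsilon$. Interior-point algorithms take $O(m^{3.5}L)$ operations [20]. For large $m$ it is better to count *sweeps*, that is, evaluations of all $m$ constraints. A sweep costs $O(mn^2)$ operations, or $O(mn^{1+\delta})$ with fast matrix multiplication when $m$ is large. Cutting-plane methods [24] use $O(n^2L)$ sweeps, and Clarkson's sampling scheme [6] uses $O(n^2)$. The fast solvers for tall linear programs and their extensions [4, 16, 18] do not cover (P) as stated. Carried over to its roughly $n^2/2$ variables, their bounds would be of order at least $mn^2$.

We prove that the $\epsilon$-approximate optimality conditions can be met, for every $X$, in an expected number

$$O\big(mn^{3/2+\delta}L\ln^5m+n^{C}L^6\big) \tag{1}$$

of real-number operations, for any fixed $\delta>0$ and some $C=C(\delta)$. This uses fast matrix multiplication; without it the bound is $O(mn^2L\ln^5m+n^{25}L^6)$. When the first term of (1) dominates, the work is that of $O(n^{1/2+\delta}L\ln^5m)$ WA-TY iterations, so an explicit function of the dimensions replaces $M$. To our knowledge, (1) is the first data-independent bound that is polylogarithmic in $1/\epsilon$ and has a leading term below $mn^2$, logarithmic factors aside. It improves on Clarkson's leading term when $L\ln^5m=o(n^{3/2})$.

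Section 2 shows by an example why we modify the WA-TY method, and then proves linear convergence of the new algorithm. The algorithm is fully corrective in the sense of Holloway [12]: it reoptimizes over a face of the simplex at each iteration, here by the ellipsoid method. Related active-set methods appear in [1, 22], and our count of the corrections is Clarkson's argument [6]. The new ingredient is a logarithmic barrier on a random sample of the weights. It keeps most of the $m$ slacks nearly constant from one iteration to the next, even at iterates that violate constraints.

Section 3 uses this stability to find the Frank-Wolfe vertices without a sweep. The tracking of slacks by sketches over dyadic time intervals, with exact checking of the candidates, is taken from work on interior-point methods; see van den Brand, Lee, Sidford and Song [4] and Liu et al. [18].

Section 4 counts the operations. The exponent $3/2$ comes from using sketches over short intervals and fast sweeps over long ones. Delayed updates and rectangular multiplication were applied to this problem earlier in [26].

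## 2 Algorithm and analysis for the MVEE problem

A WA-TY iteration compares the largest $w_i(u)-n$ with the largest $n-w_i(u)$ over the support of $u$. It takes the index $j$ attaining the larger of the two and moves to $u+\tau(e_j-u)$ by an exact line search in the simplex. From Khachiyan's starting point $e/m$, it has no iteration bound of the form $C(m,n)\ln(1/\epsilon)$.

**Proposition 2.1** *For each $\epsilon\le1/9$ there are three points in $\mathbb R^2$ for which the WA-TY method, started at $e/3$, needs at least $1/(1536\epsilon)$ iterations to satisfy the $\epsilon$-approximate optimality conditions.*

**Proof:** Take $(1,0)$, $(0,1)$ and $(0,\sqrt{1+3\epsilon})$, so that $g(u)=\ln u_1+\ln(u_2+(1+3\epsilon)u_3)$. The first step leads to $(1/2,1/4,1/4)$, where $g\ge\ln(1/4)$. Everywhere on the simplex, $g(u)\le\ln(u_1(1-u_1))+\ln(1+3\epsilon)$. Hence the later steps gain at most $3\epsilon$ in total and keep $u_1$ in $[1/4,3/4]$.

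Such a step changes $u_1$ by at least $|\tau|/4$. Since $(\ln u_1)''\le-1$ and the line search is exact, it gains at least $\tau^2/32$. Thus $\sum\tau^2\le96\epsilon$. On the other hand, $w_3/w_2=1+3\epsilon>(1+\epsilon)/(1-\epsilon)$, so termination requires $u_2=0$, and hence $\sum|\tau|\ge1/4$. The Cauchy-Schwarz inequality gives the result. □

We turn to the new algorithm. A nonsingular linear map of the points leaves $w(u)$ unchanged, so we assume $XX^T=I$. Then $\|x_i\|\le1$ and $\sum_i\|x_i\|^2=n$. Set

$$d:=\frac{n(n+1)}2,\qquad \eta:=n^{-5/2},\qquad \gamma:=\min\{\eta^2,m^{-1/2}\},\qquad r:=\Big\lceil\frac{8(d+3)\ln(m+1)}{\gamma}\Big\rceil .$$

Draw $r$ independent indices with probabilities $p_i:=1/(2m)+\|x_i\|^2/(2n)$. Let $S$ be the set of indices drawn, $a_i$ the fraction of draws equal to $i$, and $A:=\mathrm{Diag}(a)$. For a set $R$ of indices, $p(R)$ and $a(R)$ denote sums over $R$.

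A *cap* is a set $\{i:x_i^TQx_i\ge\beta\}$ with $Q$ symmetric and $\beta$ real. The sample is *representative* if $a(R)\ge p(R)/2$ for every cap $R$ with $p(R)>\gamma$.

**Lemma 2.1** *The sample is representative with probability at least $8/9$. If it is, then*

*(a) every cap $R$ has $|R|\le m(4a(R)+2\gamma)$; and*

*(b) $XAX^T\succeq I/(16mn)$.*

**Proof:** Caps are cut from the points $x_ix_i^T$ by halfspaces of a $d$-dimensional space. These halfspaces have VC-dimension $d+1$, so there are at most $(m+1)^{d+1}$ caps by Sauer's lemma [21]. By Chernoff's bound, a given cap violates the requirement with probability at most $\exp(-r\gamma/8)\le(m+1)^{-d-3}$. The total is at most $(m+1)^{-2}\le1/9$.

Part (a) follows from $|R|\le2mp(R)$. For (b), take a unit vector $y$ and the cap $R=\{i:(y^Tx_i)^2\ge1/(2m)\}$. Then

$$\sum_{i\in R}\|x_i\|^2\ge\sum_{i\in R}(y^Tx_i)^2\ge\frac12,$$

so $p(R)\ge1/(4n)>\gamma$. Hence $a(R)\ge1/(8n)$ and $y^TXAX^Ty\ge1/(16mn)$. □

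Until Theorem 4.1 we assume that the sample is representative. The algorithm works with the functions

$$g_\mu(u):=g(u)+\mu\sum_{i\in S}a_i\ln u_i,\qquad\mu>0.$$

To describe their maximizers, define the *slacks* of a symmetric matrix $G$ by $s_i(G):=1-x_i^TGx_i$. Let $J\supseteq S$, and let $c\ge0$ vanish outside $J$. A pair $(v,G)$ is *$c$-centered on $J$* if $v\ge0$ vanishes outside $J$ and, with $V=\mathrm{Diag}(v)$,

$$G=(XVX^T)^{-1},\qquad s_i(G)\ge0\ \text{ and }\ v_is_i(G)=c_i\quad(i\in J). \tag{2}$$

Summing the last equations gives $e^Tv=n+e^Tc$.

Centered pairs exist. Indeed, (2) is the Karush-Kuhn-Tucker system for minimizing

$$F_c(G):=-\ln\det G-\sum_{i:\,c_i>0}c_i\ln s_i(G)$$

over the positive semidefinite matrices with nonnegative slacks on $J$. This set is compact, since Lemma 2.1(b) gives $\mathrm{Tr}\,G\le16mn$ on it. The function $F_c$, with the value $+\infty$ allowed, is lower semicontinuous and is finite at $I/2$.

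The following consequence of the definition will be used repeatedly.

(∗) A pair that is $\mu a$-centered on $J$ is also $\mu a$-centered on any $J'\supseteq S$ that contains the support of $v$ and on which the slacks are nonnegative.

We write $G'\approx_\xi G$ if $\exp(-\xi)G\preceq G'\preceq\exp(\xi)G$. For matrices with positive slacks on $S$, we also use the pseudometric

$$\rho(G,G'):=\Big(\sum_{i\in S}a_i\ln^2\frac{s_i(G')}{s_i(G)}\Big)^{1/2}.$$

The next lemma is a form of the usual monotonicity argument for central paths.

**Lemma 2.2** *Let $(v,G)$ and $(v',G')$ be $c$- and $c'$-centered on the same set $J$.*

*(a) We have $G'\approx_\xi G$, where $\xi^2=\sum_i(\sqrt{c_i}-\sqrt{c_i'})^2$.*

*(b) If $c=\mu a$ and $c'=\mu'a$ with $\mu'=\mu\exp(-\eta)$, then $\rho(G,G')\le3\eta/2$.*

**Proof:** Let $s,s'$ be the slacks and $\lambda_1,\dots,\lambda_n$ the eigenvalues of $G^{-1}G'$. By (2),

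$$\sum_{i\in J}(v_i-v_i')(s_i-s_i')=\mathrm{Tr}\big[(G^{-1}-G'^{-1})(G'-G)\big].$$

Expanding both sides gives

$$\sum_j(\lambda_j+\lambda_j^{-1}-2)+\sum_{i\in J}(v_is_i'+v_i's_i)=e^Tc+e^Tc'. \tag{3}$$

Part (a) follows because $v_is_i'+v_i's_i\ge2\sqrt{c_ic_i'}$ and $\lambda+\lambda^{-1}-2\ge\ln^2\lambda$.

For (b), all terms on the left of (3) are nonnegative. Keep only those with $i\in S$, and divide by $2\sqrt{\mu\mu'}$. With $y_i:=\ln(s_i'/s_i)$, this yields

$$\sum_{i\in S}a_i\cosh(y_i+\eta/2)\le\cosh(\eta/2)\le1+\eta^2/4.$$

Since $\cosh y\ge1+y^2/2$, we get $\sum_ia_i(y_i+\eta/2)^2\le\eta^2/2$. Hence $\rho(G,G')\le\eta/\sqrt2+\eta/2\le3\eta/2$. □

By (a), the matrix of a centered pair is unique. We denote it by $G(J,\mu)$ when $c=\mu a$, and by $G(\mu)$ when in addition $J$ contains all indices.

If $(v,G)$ is $\mu a$-centered on $J$, then $u=v/(n+\mu)$ lies in the simplex. The $i$th partial derivative of $g_\mu$ there is $n+\mu$ for $i\in S$, and $(n+\mu)(1-s_i(G))$ otherwise. So $u$ maximizes $g_\mu$ on the face indexed by $J$, and the vertices that give Frank-Wolfe ascent directions are exactly those with negative slack.

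Maximization over a face can be carried out accurately at a data-independent cost.

**Lemma 2.3** *Given $J\supseteq S$, $0<\mu\le16mn$ and $0<\xi\le1$, one can find a feasible $u$ vanishing outside $J$ with $H(u)/(n+\mu)\approx_\xi G(J,\mu)$. The computation is deterministic and takes $O(n^6(|J|+n^2)\ln(2m/\xi))$ operations.*

**Proof:** Put $\nu:=\xi^2/(16m)$ and $c_i:=\mu a_i+\nu$ for $i\in J$. Let $(\hat v,\hat G)$ be $c$-centered on $J$. Lemma 2.2(a) gives $\hat G\approx_{\xi/4}G(J,\mu)$. With $Z:=e^T\hat v=n+\mu+|J|\nu$, we have $\hat G\succeq I/Z$ and $s_i(\hat G)\ge\nu/Z$ on $J$.

Let $\psi(t):=t-1-\ln t$. If $G\succ0$ has positive slacks on $J$, and $\hat G^{-1}G$ has eigenvalues $\lambda_j$, then

$$F_c(G)-F_c(\hat G)=\sum_j\psi(\lambda_j)+\sum_{i\in J}c_i\,\psi\big(s_i(G)/s_i(\hat G)\big), \tag{4}$$

because the linear terms cancel by (2). Set $\zeta:=\nu\xi^2/48$ and $\theta:=\sqrt{\zeta/Z}\le1/2$. On the Frobenius ball of radius $\theta\nu/Z$ about $\hat G$, every argument of $\psi$ in (4) is within $\theta$ of one. Since $\psi(t)\le(t-1)^2$ for $t\ge1/2$, the gap (4) is at most $Z\theta^2=\zeta$ on this ball.

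Run the central-cut ellipsoid method [11] from the ball of radius $16mn$ about zero. At a center $G$ outside the domain of $F_c$, cut with a violated inequality $s_i(G)>0$ or $y^TGy>0$. At any other center, cut with the gradient of $F_c$. A step costs $O(|J|n^2+n^4)$ and multiplies the volume by at most $\exp(-1/(2d+2))$. No point of the small ball is removed before a center with gap at most $\zeta$ appears. So the best center $G$ among the first $O(d^2\ln(2m/\xi))$ has gap at most $\zeta$.

As $\psi(t)\ge\min\{1,\ln^2t\}/3$, equation (4) now gives $|\ln(s_i(G)/s_i(\hat G))|\le\xi/4$ on $J$. Choose $u_i$ proportional to $c_i/s_i(G)$ on $J$, with $e^Tu=1$. Each $u_i$ is within a factor $\exp(\xi/2)$ of $\hat v_i/Z$, so $H(u)\approx_{\xi/2}Z\hat G$. Finally, $1\le Z/(n+\mu)\le\exp(\xi/4)$, and the three errors add up to at most $\xi$. □

We can now state the algorithm. Let $\mu_t:=16mn\exp(-\eta t)$, let $T$ be the least integer with $\mu_T\le\epsilon^2/16$, and put

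$$\kappa:=\frac{\mu_T}{6r(n+\mu_T)},\qquad \xi:=\eta\kappa,\qquad K:=(d+1)T.$$

Then $1/\eta\le T=O(L/\eta)$ and $\ln(1/\xi)=O(L)$. The iterations $k=0,\dots,K-1$ are divided into *stages* $t=1,\dots,T$ of $d+1$ iterations each. Initially $J=S$. Iteration $k$, in stage $t$, has three steps.

1. Apply Lemma 2.3 to $J,\mu_t,\xi$ to obtain $u^k$. Write $G_k:=H(u^k)/(n+\mu_t)$ and $s_i^k:=s_i(G_k)$.
2. Find the set $N_k:=\{i:s_i^k\le\kappa\}$.
3. If $k$ is the last iteration of its stage, replace $J$ by $S\cup N_k$. Otherwise replace $J$ by $J\cup N_k$.

At the end, set to zero each component of $u^{K-1}$ with $w_i(u^{K-1})<(1-\epsilon/2)n$, and rescale the remaining components to sum to one.

**Proposition 2.2** *Let iteration $k$ belong to stage $t$.*

*(a) At most $2\gamma m$ indices have $s_i^k\le3\kappa$, and none of them lies in $S$.*

*(b) If $k$ is the last iteration of the stage, then $G_k\approx_\xi G(\mu_t)$.*

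*(c) We have $\rho(G_k,G(\mu_{t-1}))\le2\eta$.*

**Proof:** Let $J$ be the set used in step 1, and let $(v,G)$ be $\mu_ta$-centered on $J$. From $G_k\approx_\xi G$ we obtain

$$s_i(G)\le0\ \Rightarrow\ s_i^k\le\xi\ \Rightarrow\ i\in N_k,\qquad\quad s_i(G)\ge0\ \Rightarrow\ |s_i^k-s_i(G)|\le2\xi. \tag{5}$$

(a) For $i\in S$,

$$s_i(G)=\frac{\mu_ta_i}{v_i}\ge\frac{\mu_t}{r(n+\mu_t)}\ge6\kappa .$$

So (5) gives $|s_i^k/s_i(G)-1|\le\eta/3$. It follows that $s_i^k\ge4\kappa$ on $S$, and that

$$\rho(G_k,G)\le\eta/2. \tag{6}$$

The cap $\{i:s_i^k\le3\kappa\}$ therefore misses $S$, and Lemma 2.1(a) bounds its size.

(b) Let $(v^*,G(\mu_t))$ be $\mu_ta$-centered on all indices. Apply Carathéodory's theorem for cones to the nonzero terms of $\sum_{i\notin S}v_i^*x_ix_i^T$, all of which have zero slack. We may thus suppose that $v^*$ vanishes outside $S\cup B$, where $|B|\le d$.

Consider any iteration of the stage. If $G(J,\mu_t)$ has nonnegative slacks on $B$, then both pairs are centered on $J\cup B$ by (∗). Hence $G(J,\mu_t)=G(\mu_t)$, and by (∗) this equality persists as $J$ grows. Otherwise some index of $B\setminus J$ has negative slack, and (5) places it in $N_k$. After $d$ iterations of this second kind we would have $B\subseteq J$. So $G(J,\mu_t)=G(\mu_t)$ at the last iteration in either case.

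(c) We claim that $G(J,\mu_{t-1})=G(\mu_{t-1})$ for every $J$ used in stage $t$.

For $t=1$, a pair $(v',G')$ that is $\mu_0a$-centered on $S$ has $v'\ge\mu_0a$, since its slacks are at most one. Lemma 2.1(b) gives $G'\preceq I$. All its slacks are thus nonnegative, and (∗) proves the claim.

For $t>1$, take the centered pair of the last iteration $l$ of the preceding stage. All its slacks are nonnegative by the proof of (b). Its weights vanish outside $S\cup N_l\subseteq J$ by (2) and (5). Again (∗) proves the claim.

Lemma 2.2(b) now gives $\rho(G,G(\mu_{t-1}))\le3\eta/2$, and adding (6) completes the proof. □

**Theorem 2.1** *Suppose the sample is representative.*

*(a) The last iterate $u$ of stage $t$ satisfies $g^*-g(u)\le32mn\exp(-t/n^{5/2})$.*

*(b) After $K=O(n^{9/2}L)$ iterations, the algorithm returns a solution satisfying the $\epsilon$-approximate optimality conditions.*

*(c) Every set $J$ that it uses has $O(n^2(\sqrt m+n^5)\ln m)$ elements.*

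**Proof:** By Proposition 2.2(b), the last iterate of stage $t$ has

$$w_i(u)\le(n+\mu_t)(1+2\xi)\le n+2\mu_t\qquad\text{for all }i.$$

It is therefore $2\mu_t/n$-primal feasible, which gives (a).

In particular, $u=u^{K-1}$ is $\alpha$-primal feasible with $\alpha:=\epsilon^2/(8n)$. Let $\pi$ be the total weight removed from it. From $u^Tw(u)=n$ we get $1\le\pi(1-\epsilon/2)+(1-\pi)(1+\alpha)$, so $\pi\le2\alpha/\epsilon=\epsilon/(4n)$. Since $x_ix_i^T\preceq w_i(u)XUX^T$, the removed terms of $XUX^T$ sum to at most $(\epsilon/4)XUX^T$. The output $u'$ is therefore feasible, and

$$(1-\epsilon/4)\,w_i(u)\le w_i(u')\le w_i(u)/(1-\epsilon/4).$$

Part (b) follows from $(1-\epsilon/4)(1-\epsilon/2)\ge1-\epsilon$ and $(1+\alpha)/(1-\epsilon/4)\le1+\epsilon$.

Finally, Proposition 2.2(a) gives $|J|\le r+2(d+1)\gamma m$, which is (c). □

The iterations are numerous, but steps 1 and 3 involve only about $\sqrt m$ points. It remains to make step 2 cheap.

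## 3 Finding the Frank-Wolfe vertices without the full gradient

We first transfer the stability of the sampled slacks to all the slacks. Put $\phi(s,s'):=\min\{1,|\ln(s/s')|\}$ if $s,s'>0$, and $\phi(s,s'):=1$ otherwise.

**Lemma 3.1** *For any iterations $k$ and $l$,*

$$\sum_{i=1}^m\phi(s_i^k,s_i^l)^2\le148\,m\eta^2\Big(1+\frac{|k-l|}{d+1}\Big)^2.$$

**Proof:** The stages of $k$ and $l$ differ by at most $1+|k-l|/(d+1)$. Proposition 2.2(c), Lemma 2.2(b) and the triangle inequality therefore give

$$\rho(G_k,G_l)\le6\eta\Big(1+\frac{|k-l|}{d+1}\Big).$$

For $0<\lambda<1$, consider the two caps $\{i:s_i^k\ge\exp(\lambda)s_i^l\}$ and $\{i:s_i^l\ge\exp(\lambda)s_i^k\}$. Every index with $\phi(s_i^k,s_i^l)\ge\lambda$ lies in one of them. This is clear when both slacks are positive. If the smaller slack is nonpositive, multiplying it by $\exp(\lambda)$ cannot increase it, and the conclusion again holds.

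The two caps are disjoint on $S$, where all slacks are positive. Hence Lemma 2.1(a) gives

$$\big|\{i:\phi(s_i^k,s_i^l)\ge\lambda\}\big|\le4m\Big(a\big(\{i\in S:|\ln(s_i^k/s_i^l)|\ge\lambda\}\big)+\gamma\Big).$$

Multiply by $2\lambda$ and integrate over $(0,1)$. The sum in the lemma is then at most $4m(\rho(G_k,G_l)^2+\gamma)$, and $\gamma\le\eta^2$. □

For each index we keep a *scale* $b_i$. To *refresh* $i$ at iteration $k$ is to set $b_i:=\max\{\kappa,s_i^k\}$. Let $h:=\lceil\log_2((d+1)/\eta)\rceil$.

If $2^h$ divides $k$, we refresh every index. Otherwise, for each $j\ge0$ such that $2^j$ divides $k$, we perform a *test at level $j$*. Using the scales left by iteration $k-1$, define

$$z_i:=\frac{4h\,(s_i^k-s_i^{k-2^j})}{b_i}=\frac{4h\,x_i^T(G_{k-2^j}-G_k)x_i}{b_i}. \tag{7}$$

The test must find the *heavy* indices, those with $|z_i|>1$. After all tests of the iteration, every heavy index is refreshed.

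**Lemma 3.2** *Suppose every test finds exactly its heavy indices.*

*(a) After iteration $k$, we have $b_i/2\le\max\{\kappa,s_i^k\}\le3b_i/2$ for all $i$.*

*(b) In a test at level $j$,*

$$\sum_i\min\{1,z_i^2\}\le q_j:=\Big\lceil10^5h^2m\eta^2\Big(1+\frac{2^j}{d+1}\Big)^2\Big\rceil .$$

**Proof:** (a) Let $l\le k$ be the last iteration at which $i$ was refreshed. No multiple of $2^h$ lies in $(l,k]$. So $[l,k]$ splits into at most $2h$ intervals $[k'-2^j,k']$, where $j<h$ and $2^j$ divides $k'$. Each was tested with the present $b_i$, and $i$ was not heavy. Summing gives $|s_i^k-s_i^l|\le b_i/2$, which implies (a).

(b) If $\phi(s,s')<1$, then $|s-s'|\le2\phi(s,s')s'$. Also $s_i^{k-1}\le3b_i/2$ by (a). Hence

$$\min\{1,|z_i|\}\le12h\big[\phi(s_i^k,s_i^{k-1})+\phi(s_i^{k-2^j},s_i^{k-1})\big],$$

the inequality being trivial when either value of $\phi$ is one. Square, sum over $i$, and apply Lemma 3.1, noting that $576\cdot148<10^5$. □

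By part (a), after the refreshes of iteration $k$,

$$N_k\subseteq\{i:b_i\le2\kappa\}\subseteq\{i:s_i^k\le3\kappa\}. \tag{8}$$

We maintain the middle set as a list. By Proposition 2.2(a), step 2 then requires evaluating at most $2\sqrt m$ slacks.

To perform the tests we use a standard sketch, which combines the random signs of [5] with the digit tests of [9]. Write the indices with $\ell:=\lceil\log_2(m+1)\rceil$ binary digits. A *sketch* for level $j$ gives each index a sign $\sigma_i=\pm1$ and one of $10\ell q_j$ buckets, all choices being uniform and independent.

A *cell* consists of the indices in one bucket that have a given value in a given digit. There are $20\ell^2q_j$ cells, and each index lies in $\ell$ of them. The *sum* of a cell is the sum of $\sigma_iz_i$ over its indices. Each bucket proposes one candidate index: in each digit, it chooses the value whose cell has the larger absolute sum.

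**Lemma 3.3** *Let $z$ be a fixed vector with $\sum_i\min\{1,z_i^2\}\le q_j$. Then each heavy index is proposed with probability at least $1/2$.*

**Proof:** Fix a heavy index $i$ and condition on its bucket. There are at most $q_j$ heavy indices, so another one shares this bucket with probability at most $1/(10\ell)$.

For a given digit, the contributions of the nonheavy indices to the two cells have second moments adding up to at most $1/(10\ell)$. By Chebyshev's inequality, the probability that any of the $2\ell$ contributions reaches $1/2$ in absolute value is at most $4/10$.

If neither event occurs, the cells containing $i$ have absolute sums above $1/2$, and the other cells of the bucket have absolute sums below $1/2$. The bucket then proposes $i$. □

For each level we draw $\lceil\log_2(8Km)\rceil$ independent sketches at the start. A test collects their candidates, evaluates (7) exactly for each, and keeps the heavy ones.

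**Proposition 3.1** *Given a representative sample, with probability at least $3/4$ every test finds exactly its heavy indices.*

**Proof:** Consider the ideal run in which all tests are answered exactly. With ties broken by index, it is determined by $X$, $\epsilon$ and the sample. Its vectors $z$ are therefore independent of the sketches. It has fewer than $2K$ tests. By Lemmas 3.2(b) and 3.3, the probability that some heavy index in one of these tests is proposed by no sketch is at most $2Km/(8Km)=1/4$. Outside this event the actual run coincides with the ideal one, by induction on $k$, because false candidates are discarded. □

## 4 Computational cost

We work in the real-number model. Arithmetic operations, comparisons, square roots, logarithms, exponentials, uniform random draws and operations on indices have unit cost. The iterates $u^k$ are stored as sparse vectors.

We use two known results on matrix multiplication.

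(i) Two $n\times n$ matrices can be multiplied in $O(n^{5/2})$ operations [8].

(ii) For every $\delta>0$ there is an integer $f$ such that an $n\times n$ matrix and an $n\times n^f$ matrix can be multiplied in $O(n^{f+1+\delta})$ operations (Lotti and Romani [19]; see also [13]).

Applying (ii) to blocks of columns, a *batch* of $N$ values $x_i^TQx_i$ with a common matrix $Q$ costs

$$O(Nn^{1+\delta}+n^{f+1+\delta}). \tag{9}$$

Put $\Lambda:=\ln(mL)$. Then $h$, $\ell$ and the number of sketches per level are all $O(\Lambda)$. Given $\beta\in[n^{-1/2},1]$, call a level $j<h$ *short* if $2^j\le\beta(d+1)/\eta$, and *long* otherwise. Level $j$ is tested at most $K/2^j$ times.

**Lemma 4.1** *There are $O(L/\beta)$ tests at long levels, and*

$$\sum_{j\ \mathrm{short}}\frac{K}{2^j}\,q_j=O(\beta mL\Lambda^2+K).$$

*If all tests are answered exactly, the total number of refreshes is $O(mL\Lambda^2+K)$.*

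**Proof:** Recall that $K\eta=O((d+1)L)$. The long levels have at most $2K\eta/(\beta(d+1))=O(L/\beta)$ tests. The displayed sum is

$$O\Big(K+h^2mK\eta^2\sum_{j\ \mathrm{short}}\Big(2^{-j}+\frac{2^j}{(d+1)^2}\Big)\Big)=O\big(K+\Lambda^2mL\,((d+1)\eta+\beta)\big),$$

and $(d+1)\eta\le n^{-1/2}\le\beta$.

For the last claim take $\beta=1$, so that all levels are short. A test at level $j$ has at most $q_j$ heavy indices. In addition, all $m$ indices are refreshed at $\lceil K/2^h\rceil=O(L)$ iterations. □

We arrive at the main result.

**Theorem 4.1** *Let $X\in\mathbb R^{n\times m}$ have rank $n\ge2$, let $0<\epsilon\le1$, and put $L=\ln(2m/\epsilon)$. The algorithm, restarted when a run fails, returns a solution satisfying the $\epsilon$-approximate optimality conditions. Its expected number of real-number operations is*

*(a) $O(mn^2L\ln^5m+n^{25}L^6)$ with ordinary matrix multiplication; and*

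*(b) $O(mn^{3/2+\delta}L\ln^5m+n^CL^6)$ with fast matrix multiplication, for any fixed $\delta>0$.*

*The implied constant in (a) is absolute. The one in (b), and the exponent $C$, depend only on $\delta$.*

**Proof:** Call a run successful if its sample is representative and all its tests are answered exactly. We first bound the cost of a successful run.

By Lemma 2.3 and Theorem 2.1, all executions of step 1 together cost

$$O\big(n^{25/2}L^3(\sqrt m+n^5)\big)=O(m+n^{25}L^6).$$

This also covers drawing the sample, step 3, the evaluations on the list in (8), and the final removal of weights.

For each cell we represent the matrix

$$Y:=\sum_{i\text{ in the cell}}\sigma_ix_ix_i^T/b_i .$$

By (7), the sum of the cell is $4h\,\mathrm{Tr}[(G_{k-2^j}-G_k)Y]$. A test at level $j$ reads $O(\Lambda^3q_j)$ cells and checks fewer candidates than that. A refresh evaluates one slack and adds a rank-one term to $O(\Lambda^3)$ cells. Creating the empty cells of a level costs no more than reading them once, which the sum in Lemma 4.1 covers because $K\ge2^j$.

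(a) Take $\beta=1$ and store every $Y$ explicitly. Reading a cell, updating a cell and evaluating a slack each cost $O(n^2)$. By Lemma 4.1, the tests and refreshes cost

$$O(mn^2L\Lambda^5+Kn^2\Lambda^3).$$

Normalizing $X$, computing $p$, and checking the output by one sweep cost $O(mn^2)$.

(b) Take $\beta=n^{-1/2}$. At long levels we keep no sketches, and compute the whole vector (7) as one batch. There are $O(\sqrt nL)$ such tests. Apart from the last term of (9), they cost $O(mn^{3/2+\delta}L)$.

At short levels we store each $Y$ as an explicit matrix plus a list of fewer than $n$ pending rank-one terms. When a list reaches length $n$, we add it to the explicit matrix by one $n\times n$ multiplication. By (i) this costs $O(n^{3/2})$ per term. The slacks refreshed in one iteration are evaluated as one batch.

In a test at a short level, we read the explicit matrices at $O(n^2)$ operations each, and evaluate all pending terms of all the cells in one batch. By (9), reading thus costs $O(n^{2+\delta})$ per cell. The candidates are checked in a second batch.

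By Lemma 4.1, and again apart from the last term of (9), the short tests and all refreshes cost

$$O\big(n^{2+\delta}\Lambda^3(\beta mL\Lambda^2+K)+n^{3/2+\delta}\Lambda^3(mL\Lambda^2+K)\big)=O\big(mn^{3/2+\delta}L\Lambda^5+Kn^{2+\delta}\Lambda^3\big).$$

There are $O(K)$ batches, so the last term of (9) contributes $O(Kn^{f+1+\delta})$ in all. Working in blocks of $n$ columns, (i) lets us normalize $X$, compute $p$ and check the output in $O(mn^{3/2}+n^3)$ operations.

In both cases, the terms containing $K$ are absorbed by the second term of the stated bound, since $K=O(n^{9/2}L)$ and $\Lambda=O(L)$. If $L\le m$, then $\Lambda=O(\ln m)$, and we obtain the stated first term. If $L>m$, then $mL\Lambda^5=O(L^3)$, and the whole cost is absorbed by the second term.

Finally, abandon a run if it exceeds this bound, attempts an undefined operation, or returns a vector that fails the check. Any accepted output is correct. By Lemma 2.1 and Proposition 3.1, a run is successful with probability at least $(8/9)(3/4)=2/3$. A successful run is accepted by Theorem 2.1(b), so the expected number of runs is at most $3/2$. □

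Theorem 4.1 requires no nondegeneracy, strict complementarity or bound on the entries of $X$. It concerns the algorithm of Section 2, and does not change the known bounds for the WA-TY method itself. Because of its large additive terms, we make no claim of practical speed and report no experiments. We do not know whether the leading factor $mn^{3/2+\delta}$ can be reduced to $mn^{1+\delta}$ while keeping the logarithmic dependence on $1/\epsilon$.
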